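# Testing Whether a Small State Abstraction Exists via Spectral Reduction and Sign Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A system with $n$ states and $m$ outcomes is $k$-lumpable if its states can be merged into $k$ groups without changing any state's outcome distribution. This paper determines how many independent samples are needed to test this property at distance $\varepsilon$, for every fixed $k$. The problem is exact clusterability testing in the sampling model of Levi, Ron and Rubinfeld, who left the case $k>1$ open. Up to a factor $\log^2(nm)$, the answer is the cost of testing independence plus

$$\frac{n^{1-1/(2k)}}{\varepsilon^2}+\frac{n^{1-1/(4k-1)}}{\varepsilon^{4k/(4k-1)}}.$$

The second term disappears when the state distribution is known. For $m\le n^{1-1/k}/\log^6 n$, our bounds match up to constants and do not depend on $m$. We also obtain a test for joint state and action abstractions from logged decision data.

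## 1. Introduction

Many learning algorithms assume that a large state space hides a small one. Users may belong to a few preference types, or the states of a controlled process may fall into a few blocks with identical behavior. The guarantees of these algorithms depend on such a grouping being present, so one would like to check it from data.

Finding the grouping is expensive. If $n$ states are equally likely, a sample of size $o(n)$ misses almost all of them and cannot assign them to groups. We ask whether such a sample can still reveal that a grouping *exists*.

For one group, this is independence testing, whose sample complexity is known (Diakonikolas and Kane, 2016). Levi, Ron and Rubinfeld (2013) introduced the problem with several groups under the name *clusterability*. They gave a tester that chooses which state to sample, and left open the case $k>1$ when states arrive at random. We settle that case for exact clusters. To our knowledge, no bound sublinear in $n$ was previously known for any $k\ge2$.

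### 1.1 Our Approach

Suppose first that outcomes are binary, with mean $\theta_x$ at state $x$. The means take at most $k$ values exactly when some polynomial $\prod_{i\le k}(\theta-a_i)^2$ vanishes on all of them. This polynomial can be estimated without bias from $2k$ samples of one state. At small $\varepsilon$, however, its noise near one root can hide its signal near another.

We replace each linear factor by the sign of a median-unbiased estimate of $\theta-a_i$. The resulting product is bounded, has nonnegative mean, and has mean zero at every root. For a general outcome space, a spectral step first finds and verifies a subspace containing the conditional distributions.

**Contributions.**

- A polynomial-time lumpability tester for every fixed $k$, with known or unknown state probabilities.
- Lower bounds that match jointly in $n$, $m$ and $\varepsilon$. The terms that depend on $k$ match up to constants.
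- A test for state–action block structure under a known logging policy.

### 1.2 Related Literature

Independence testing was developed by Batu et al. (2001), Levi et al. (2013), Acharya et al. (2015), and Diakonikolas and Kane (2016). We use a version of the last paper's marginal normalization. Our lower bounds use the paired perturbations of Paninski (2008) and the masking by heavy elements found in Chan et al. (2014) and Diakonikolas and Kane (2016). Checking a *given* grouping is a conditional independence problem (Canonne et al., 2018).

Moment criteria for the order of a mixture appear in Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Vandermeulen and Scott (2019) show that groups of $2k$ observations determine a $k$-component mixture. Heinrich and Kahn (2018) and Wu and Yang (2020) obtain estimation rates by moment matching. Spectral reduction followed by a low-dimensional moment method is used for estimation by Rabani et al. (2014) and Doss et al. (2023), and debiased Gram matrices by Florescu and Perkins (2016). In our problem the groups arise from random collisions, and the alternative may have arbitrarily many components.

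Work on state aggregation generally assumes that the structure exists and studies how to recover or exploit it (Zhang and Wang, 2020; Jedra et al., 2023; Lee et al., 2023; Lu and Zhang, 2026). Ni et al. (2021) reweight logged actions to a state-independent distribution and then cluster states and actions separately. We use that device in Section 5.

### 1.3 Lumpability and the Testing Problem

Let $p$ be a distribution on $[n]\times[m]$, where $n,m\ge2$. Write $w$ and $q$ for its marginals and $p_x$ for the outcome distribution at state $x$. States of probability zero are ignored. Define

$$d_k(p)=\min_{r_1,\dots,r_k}\sum_x w_x\min_{i\le k}\|p_x-r_i\|_1,$$

where the $r_i$ are distributions on $[m]$. We call $p$ *$k$-lumpable* if $d_k(p)=0$.

A tester receives independent samples from $p$. With probability at least $2/3$, it must accept if $d_k(p)=0$ and reject if $d_k(p)\ge\varepsilon$. Let $\mathsf N_k(n,m,\varepsilon)$ be the smallest sufficient sample size. Let $\mathsf N_k^\circ(n,m,\varepsilon)$ be the corresponding worst-case quantity when $w$ is given to the tester.

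The constants $c,C,K$, and those hidden by $\lesssim$ and $\asymp$, depend only on $k$. We fix a sufficiently large $K$ before choosing the constants in the sample sizes. Put $\ell=\log(nm)$.

## 2. The Sample Complexity of Testing Lumpability

Define

$$I^\circ=\frac{\sqrt{nm}}{\varepsilon^2}+\frac{n^{1/3}m^{2/3}}{\varepsilon^{4/3}},\qquad I=I^\circ+\frac{n^{2/3}m^{1/3}}{\varepsilon^{4/3}},$$

$$J^\circ(\varepsilon)=\frac{n^{1-1/(2k)}}{\varepsilon^2},\qquad J(\varepsilon)=J^\circ(\varepsilon)+\frac{n^{1-1/(4k-1)}}{\varepsilon^{4k/(4k-1)}}.$$

The quantity $I$ is the sample complexity of independence testing.

**Theorem 1 (Upper bound).** *For all $n,m\ge2$ and $0<\varepsilon\le1$,*

$$\mathsf N_k\lesssim I\ell^2+J(\varepsilon),\qquad \mathsf N_k^\circ\lesssim I^\circ\ell^2+J^\circ(\varepsilon).$$

*For fixed $k$, the testers use polynomially many real arithmetic operations.*

**Theorem 2 (Lower bound).** *For $n\ge C$, $m\ge2$ and $0<\varepsilon\le c$,*

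$$\mathsf N_k\gtrsim I+J(\varepsilon),\qquad \mathsf N_k^\circ\gtrsim I^\circ+J^\circ(\varepsilon).$$

*The second bound holds even when $w$ is uniform.*

To compare the terms, put $u=\varepsilon n^{1/(4k)}$. Since $4k/(4k-1)\le4/3\le2$,

$$J(\varepsilon)=n\big(u^{-2}+u^{-4k/(4k-1)}\big)\ge nu^{-4/3}=\frac{n^{1-1/(3k)}}{\varepsilon^{4/3}}.\tag{1}$$

Substitution into the two theorems gives the following.

**Corollary 1 (Exact order).** *Under the conditions of Theorem 2, if $m\le n^{1-1/k}/\log^6n$, then $\mathsf N_k\asymp J(\varepsilon)$ and $\mathsf N_k^\circ\asymp J^\circ(\varepsilon)$.*

For two groups and small constant $\varepsilon$, these orders are $n^{6/7}$ and $n^{3/4}$. They stay the same from two outcomes up to almost $\sqrt n$ outcomes. By contrast, the cost of testing independence grows polynomially with $m$ throughout.

**Remark 1.** A gap of $\ell^2$ remains on the independence term, and we do not optimize the dependence on $k$. Levi et al. also allow clusters of a small positive radius. Our results concern radius zero.

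## 3. A Test Based on Sign Products

We draw samples of Poisson size, so that counts of distinct cells are independent. Stopping at 100 times the expected total size adds at most $0.01$ to the error probability.

We call $w$ *flat* if $\max_xw_x\le2/n$. A known $w$ can be made flat by splitting state $x$ at random into $\lceil nw_x\rceil$ equally likely copies. This at most doubles $n$ and preserves $d_k$.

### 3.1 Median-Unbiased Estimates

Let $S\sim\mathrm{Bin}(L,\theta)$, let $\omega$ be independent and uniform on $(0,1)$, and let $F_a$ be the distribution function of $\mathrm{Bin}(L,a)$. The classical randomized median-unbiased estimate (Lehmann and Romano, 2005, Section 3.5) is

$$V=\sup\{a\in(0,1):(1-\omega)F_a(S-1)+\omega F_a(S)>1/2\},\tag{2}$$

with $\sup\emptyset=0$. Write $\operatorname{sgn}(z)=1$ for $z>0$ and $\operatorname{sgn}(z)=-1$ otherwise.

**Lemma 1 (Mean of a sign).** *For $L\ge1$ and $\theta,a\in(0,1)$, the mean $\psi(\theta,a)=\mathbb E_\theta\operatorname{sgn}(V-a)$ satisfies*

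$$\psi(a,a)=0,\qquad |\psi(\theta,a)|\ge\tfrac15\min\{1,\sqrt L\,|\theta-a|\}.$$

### 3.2 Testing the Number of Distinct Means

Suppose each sample reveals a state $x\sim w$ and a vector in $\{0,1\}^k$ with conditional mean $\theta_x\in[1/4,3/4]^k$. For centers $a=(a_1,\dots,a_k)$ in this cube, define

$$\Delta(z,a)=\min_i\|z-a_i\|_\infty,\qquad \Delta_x(a)=\Delta(\theta_x,a).$$

Given a sample of expected size $N$, let $N_x$ be the count of state $x$ and $\hat\theta_x$ its empirical mean. Set $B_0=\min(n,N)$. When $w$ is known to be flat, use $B_0=n\min(1,N/n)^{2k}$ instead.

> **Algorithm 1: Testing for at most $k$ distinct means**
>
> 1. Set $L=\lceil N/n\rceil$. For each state with $N_x\ge2k$, set $L_x=\min\{L,\lfloor N_x/(2k)\rfloor\}$.
> 2. From that state's samples, form $B_x=\lfloor N_x/(2kL_x)\rfloor$ disjoint batches. Each batch has $2k$ groups of $L_x$ samples.
> 3. For batch $b$, group $g$ and coordinate $j$, compute $V_{b,g,j}$ by (2), with independent randomization.
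> 4. Define
> $$T(a)=\sum_b\prod_{i=1}^k\sum_{j=1}^k\operatorname{sgn}(V_{b,2i-1,j}-a_{ij})\operatorname{sgn}(V_{b,2i,j}-a_{ij}),$$
> $$W(a)=\sum_{x:N_x\ge2k}N_x\Delta(\hat\theta_x,a)^2.$$
> 5. Accept if some $a$ satisfies both $T(a)\le K\sqrt{B_0}$ and $W(a)\le KB_0$.

**Theorem 3 (Testing distinct means).** *Let $0<\delta\le1$. Suppose $N\ge CJ(\delta)$, or $N\ge CJ^\circ(\delta)$ in the flat case. With probability at least $0.95$, Algorithm 1 accepts if $\min_a\sum_xw_x\Delta_x(a)=0$ and rejects if this minimum is at least $\delta$.*

**Role of the two statistics.** The statistic $T$ detects many small deviations from the centers. Its summands are bounded, so it can miss a few large deviations. The constraint on $W$ excludes those.

### 3.3 Spectral Reduction of the Outcome Space

For unknown $w$, put $I^*=I$ and $t_1=\min(n,I^*)$. For known flat $w$, put $I^*=I^\circ$ and $t_1=n$. In both cases set

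$$t_2=\min(m,I^*),\qquad N=CI^*\ell^2,\qquad \nu=\frac{\sqrt{t_1t_2}}N,\qquad\tau=K\nu\ell^2.$$

Draw a pilot sample of expected size $N$. Let $\tilde w,\tilde q$ be its marginal counts divided by $N$. Define $\hat w=2\tilde w+1/t_1$ and $\hat q=2\tilde q+1/t_2$, except that $\hat w=2/n$ in the flat case. By Poisson tail bounds, with probability at least $0.99$,

$$w\le\hat w,\qquad q\le\hat q,\qquad\sum_x\hat w_x\le\frac{5n}{t_1},\qquad\sum_y\hat q_y\le\frac{5m}{t_2}.\tag{3}$$

Indeed, a coordinate $w_x>1/t_1$ has $\tilde w_x<w_x/2$ with probability at most $e^{-N/(8t_1)}$, and the same argument applies to $q$.

Let $M$ have entries $p(x,y)/\sqrt{\hat w_x\hat q_y}$. If $n<m$, transpose it, so that its columns are always indexed by the smaller set. Four further samples of expected size $N$ give independent unbiased estimates $M_1,\dots,M_4$, obtained by replacing $p$ with counts divided by $N$.

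> **Algorithm 2: Testing $k$-lumpability**
>
> 1. Form $\hat G=(M_1^\top M_2+M_2^\top M_1)/2$. Obtain $\tilde G$ by keeping the positive eigenvalues among its $k$ largest and setting all others to zero.
> 2. If $m\le n$, let $Q$ project onto the kernel of $\tilde G$.
> 3. If $n<m$, consider partitions $\Pi$ of $[n]$ into at most $k$ parts. Let $Q_\Pi$ project onto the orthogonal complement of the vectors $(\tilde w/\sqrt{\hat w})\mathbf1_{\Pi_i}$. Choose $Q=Q_\Pi$ minimizing $\operatorname{tr}(Q_\Pi\tilde G)$.
> 4. Reject if $\hat R=\langle M_3Q,M_4Q\rangle>18k\tau$. Otherwise, if $n<m$, accept.
> 5. If $m\le n$, let $\mathcal U=\operatorname{diag}(\sqrt{\hat q})\operatorname{range}(\tilde G)$. Use Lemma 6 to find $f_1,\dots,f_k\in[-1,1]^m$ such that
> $$\|v\|_1\le2k\max_j|\langle f_j,v\rangle|\qquad\text{for all }v\in\mathcal U.\tag{4}$$
> 6. On fresh samples, replace each outcome $y$ by $k$ random bits with means $(2+f_j(y))/4$. Run Algorithm 1 with the sample size of Theorem 3 for $\delta=\varepsilon/(32k)$.

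Write $R=\|MQ\|_F^2$.

**Lemma 2 (The learned subspace fits).** *If $p$ is $k$-lumpable, then with probability at least $0.97$, (3) holds and $R\le11k\tau$.*

**Lemma 3 (The fit can be verified).** *For any $p$, conditionally on $Q$ and on a pilot sample satisfying (3), we have $|\hat R-R|\le R/2+k\tau$ with probability at least $0.99$.*

## 4. Hard Instances

One construction gives all five terms of the lower bound. There are $U$ independent *units*, each consisting of $D$ pairs of cells $(j,\pm)$. Set $\lambda=N/U$. Under hypothesis $i\in\{0,1\}$, a unit receives Poisson intensities as follows.

- With probability $h$, it is a *decoy*, and each cell has intensity $\Lambda/(2D)$.
- Otherwise it draws $\xi\in[-1,1]^D$ from a prior $\mu_i$, and cell $(j,\pm)$ has intensity $\lambda(1\pm\xi_j)/(2D)$.

Normalizing all intensities gives $p$. The *balanced* setting has $\Lambda=\lambda$ and $h=1/2$. The *masked* setting has $\Lambda=1$ and $h=\lambda\le1/2$.

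We use two pairs of priors, with amplitude $\zeta\le1$.

- **Moment priors.** Take $D=1$. Give the point $\zeta(j-1)/(2k)$ mass $2^{1-2k}\binom{2k}{j}$ for $0\le j\le2k$. The odd indices form $\mu_0$ and the even indices form $\mu_1$.
- **Sign priors.** Let $\mu_0$ be the point mass at zero, and let $\mu_1$ be uniform on $\{-\zeta,\zeta\}^D$.

The moment priors have $k$ and $k+1$ atoms. Their moments agree through order $2k-1$, because a finite difference of order $2k$ annihilates polynomials of smaller degree. Zero is an atom of $\mu_0$, so decoys do not create another group.

**The price of unknown weights.** In the masked setting, about $n\lambda^{2k}$ ordinary states are seen $2k$ times. Decoys produce the same counts, with fluctuations of order $\sqrt N$. Comparing these quantities explains the exponent $1-1/(4k-1)$.

## 5. Testing State and Action Abstractions

Consider independent records $(s,a,o)\in[S]\times[A]\times[O]$. The state has an unknown distribution $w$, the action follows a known policy $\pi(\cdot\mid s)$, and $o\sim P(\cdot\mid s,a)$. The outcome may include a reward and a next state. Fix an action distribution $\eta$ with $\eta(a)\le\kappa\pi(a\mid s)$ for all $s,a$, and use the norm

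$$\|P-P'\|=\sum_{s,a}w_s\eta(a)\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1.$$

A *$(k,l)$-block model* depends on $s$ through at most $k$ groups and on $a$ through at most $l$ groups. In this section, constants may also depend on $l$.

**Theorem 4 (Testing block structure).** *One can distinguish $(k,l)$-block models from kernels at distance at least $\varepsilon$ from all such models using*

$$C\kappa\big[\mathsf N_k(S,AO,\varepsilon/4)+\mathsf N_l^\circ(A,SO,\varepsilon/4)\big]$$

*records. Suppose further that $O=2$, $2\le A\le S$, $S\ge C$, $\varepsilon\le c$, and $\pi=\eta$ is uniform. Then, up to a factor $C\log^2S$, the optimal number of records is*

$$\frac{\sqrt{SA}+S^{1-1/(2k)}}{\varepsilon^2}+\frac{S^{2/3}A^{1/3}}{\varepsilon^{4/3}}+\frac{S^{1-1/(4k-1)}}{\varepsilon^{4k/(4k-1)}}.$$

## Appendix

### A. Technical Lemmas

**Lemma 4 (VC bound).** *For a class $\mathcal C$ of VC dimension at most $v$, where $v\ge1$, fixed points $z_i$, real numbers $\alpha_i$ and independent uniform signs $e_i$,*

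$$\mathbb E\sup_{E\in\mathcal C}\Big|\sum_ie_i\alpha_i\mathbf1_E(z_i)\Big|\lesssim\Big(v\sum_i\alpha_i^2\Big)^{1/2}.$$

This is Dudley's inequality combined with the VC covering bound for the measure with weights proportional to $\alpha_i^2$ (Vershynin, 2018, Sections 8.1 and 8.3).

**Lemma 5 (Matrix concentration; Tropp, 2012, 2016).** *Let $X=\sum_iX_i$ be a sum of independent centered $d_1\times d_2$ matrices. Put $d=d_1+d_2$ and $v=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}$. Then*

$$(\mathbb E\|X\|^2)^{1/2}\lesssim\sqrt{v\log d}+(\mathbb E\max_i\|X_i\|^2)^{1/2}\log d.$$

*If all $\|X_i\|\le b$, then $\Pr(\|X\|>s)\le d\exp(-s^2/(2v+2bs/3))$.*

By taking binomial limits, the tail bound also holds when each $X_i$ is a centered Poisson variable times a fixed matrix of norm at most $b$.

**Lemma 6 (Bounded features).** *For any subspace $\mathcal U\subseteq\mathbb R^m$ of dimension at most $k$, vectors satisfying (4) can be found in polynomial time.*

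To see this, restrict the linear functionals in $[-1,1]^m$ to $\mathcal U$. The barycentric spanner algorithm of Awerbuch and Kleinberg (2008) uses linear optimization over this set to find $\dim\mathcal U$ members that express every member with coefficients in $[-2,2]$. Apply this to the sign vector of $v$, and pad the list with zeros if necessary.

### B. Proofs

#### Proof of Lemma 1

The function $H(a)=(1-\omega)F_a(S-1)+\omega F_a(S)$ is continuous and nonincreasing. Thus $V>a$ exactly when $H(a)>1/2$. At $\theta=a$, the variable $H(a)$ is uniform, which gives $\psi(a,a)=0$.

For $\theta>a$, the event $H(a)>1/2$ is the Neyman–Pearson test of level $1/2$. Compare its power with that of the randomized test $(1+\mathbf1_E-\Pr_a(E))/2$ and maximize over events $E$. Together with the symmetric argument for $\theta<a$, this gives

$$|\psi(\theta,a)|\ge\mathrm{TV}(\mathrm{Bin}(L,\theta),\mathrm{Bin}(L,a)).$$

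Since $\psi$ is nondecreasing in $\theta$, it suffices to consider $t=\sqrt L|\theta-a|\le1$. Put $u=L^{-1/2}$ and $z(\theta)=1-\theta+\theta e^{\mathrm iu}$. Then

$$\mathbb E_\theta e^{\mathrm iuS}=z(\theta)^L,\qquad 1-\frac1{4L}\le|z(\theta)|^2\le1,\qquad\frac{d}{d\theta}\arg z(\theta)=\frac{\sin u}{|z(\theta)|^2}.$$

Hence $z(\theta)^L$ and $z(a)^L$ have modulus at least $\sqrt3/2$, and the angle between them lies in $[0.84t,4t/3]$. Their distance is at least $(\sqrt3/2)(2/\pi)(0.84t)>0.4t$. It is also at most twice the total variation distance. ∎

#### Proof of Theorem 3

Put $\lambda_x=Nw_x$. Call $x$ *light* if $\lambda_x\le8k$ and *heavy* otherwise.

**Step 1: Uniform fluctuations.** The number of batches $B$ satisfies $\mathbb EB\le2B_0$. In general, this follows from $B\le\sum_xN_x$ and $B\le n+\sum_xN_x/L$. In the flat case with $N\le n$, use $B_x\le\binom{N_x}{2k}$ to get

$$\mathbb EB\le n(2N/n)^{2k}/(2k)!\le2B_0.$$

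Let $\bar T(a)$ be the mean of $T(a)$ conditional on the counts $(N_x)$. With probability at least $0.95$, the following hold simultaneously:

$$B\le KB_0,\qquad\sum_{x:N_x\ge2k}N_x\|\hat\theta_x-\theta_x\|_\infty^2\le KB_0,\tag{5}$$

$$\sup_a|T(a)-\bar T(a)|\le K\sqrt{B_0},\tag{6}$$

$$\sup_a\Big|\sum_{x\text{ light}}\big(\mathbf1_{N_x\ge2k}-\Pr(N_x\ge2k)\big)\Delta_x(a)^{2k}\Big|\le K\sqrt{B_0},\tag{7}$$

$$\sup_a\Big|\sum_{x\text{ heavy}}(N_x-\lambda_x)\Delta_x(a)\Big|\le K\sqrt N.\tag{8}$$

Each follows from Markov's inequality and an expectation bound. In (5), every summand has conditional mean at most $k/4$.

For (6), write each sign as twice a threshold indicator minus one. The batch statistic becomes a linear combination of orthant indicators in $\mathbb R^{2k^2}$, with total absolute coefficient at most $(9k)^k$. Batches are conditionally independent. Symmetrization and Lemma 4 therefore bound the conditional expected supremum by $C\sqrt B$.

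For (7) and (8), use $\Delta^j=\int_0^1\mathbf1_{\Delta^j>s}\,ds$. The level sets are complements of unions of $k$ boxes, so their VC dimension depends only on $k$. Symmetrization with an independent copy and Lemma 4 bound each expected supremum by $C$ times the square root of the sum of the coefficients' variances. These sums are at most $\mathbb EB$ and $N$, respectively.

**Step 2: Acceptance.** Suppose the centers $a$ include every $\theta_x$. Groups within a batch are conditionally independent, and one of its $k$ factors has mean zero by Lemma 1. Thus $\bar T(a)=0$. Equations (5) and (6) show that the algorithm accepts.

**Step 3: Rejection.** Suppose the minimum in the theorem is at least $\delta$. Fix any $a$ with $W(a)\le KB_0$, and abbreviate $\Delta_x=\Delta_x(a)$. For a batch $b$ from state $x$, put $z_b=\sqrt{L_x}\Delta_x$. Lemma 1 gives

$$\bar T(a)\ge5^{-2k}\Gamma,\qquad\Gamma=\sum_b\min(1,z_b)^{2k}.$$

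By (6), it suffices to show that $\Gamma/\sqrt{B_0}$ can be made arbitrarily large by increasing the constant in $N$. Either the light or the heavy states contribute at least $N\delta/2$ to $\sum_x\lambda_x\Delta_x$.

*Light states.* Here $\Pr(N_x\ge2k)\ge c\lambda_x^{2k}$. By (7) and convexity,

$$\Gamma\ge cn^{1-2k}(N\delta)^{2k}-K\sqrt{B_0}.$$

Using $B_0\le N$ in general, and $B_0\le n(N/n)^{2k}$ in the flat case, we obtain

$$\frac{n^{1-2k}(N\delta)^{2k}}{\sqrt{B_0}}\ge\begin{cases}(N/J(\delta))^{2k-1/2}&\text{in general},\\(N/J^\circ(\delta))^k&\text{in the flat case}.\end{cases}$$

This proves the claim in the first case.

*Heavy states.* A flat distribution has heavy states only when $N>n$. So in both models $B_0=\min(n,N)$ and $L\le2N/B_0$. Set $B_xL_x=0$ for states without batches. Then $B_xL_x\ge(N_x-2k)/(4k)$ for all $x$, and (8) yields

$$\sum_xB_xL_x\Delta_x\ge\frac{3N\delta/8-K\sqrt N}{4k}\ge cN\delta.$$

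Here we used $N\delta^2\ge C$. Dividing by $\sqrt L$ gives the first inequality below. The second follows from (5), the bound on $W(a)$ and the triangle inequality:

$$\sum_bz_b\ge c\delta\sqrt{NB_0},\qquad\sum_bz_b^2\le4KB_0.$$

If batches with $z_b>1$ contribute half of the first sum, Cauchy–Schwarz shows that there are at least $cN\delta^2$ of them. Otherwise, apply convexity to the remaining batches, of which there are at most $KB_0$. In either event,

$$\Gamma\ge c\min\{N\delta^2,\ B_0^{1-k}(N\delta^2)^k\}.$$

Since $N\delta^2\ge Cn^{1-1/(2k)}$ and $B_0\le n$, both expressions in the minimum are at least $C\sqrt{B_0}$. ∎

#### Proof of Lemma 2

**Step 1: Noise bounds.** Condition on a pilot sample satisfying (3). This step holds for every $p$. Cauchy–Schwarz gives $\|M\|\le1$.

The matrices $Z_i=M_i-M$ have independent centered Poisson entries, scaled by $1/(N\sqrt{\hat w_x\hat q_y})\le\nu$. Their variances are

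$$\sigma_{xy}^2=\frac{p(x,y)}{N\hat w_x\hat q_y}.$$

Summing over $y$ gives at most $t_2/N$, and summing over $x$ gives at most $t_1/N$. Since $I^*\ge\min(n,m)$, the smaller index set has the smaller $t_i$. In the chosen orientation, therefore, each row has total variance at most $\min(t_1,t_2)/N\le\nu$, and each column has total variance at most $\max(t_1,t_2)/N$. Also $\nu\le\ell^{-2}$.

Apply the tail bound of Lemma 5 to each row $z_r$ of $Z_1$. A union bound and integration give

$$\mathbb E\max_r\|z_r\|^2\lesssim\nu\ell+\nu^2\ell^2\lesssim\nu\ell.$$

Write $Z_1^\top Z_2=\sum_rz_r(z_r')^\top$. The summands are independent and centered. The variance parameter is at most the product of the row and column bounds, namely $\nu^2$. Hence Lemma 5 gives

$$(\mathbb E\|Z_1^\top Z_2\|^2)^{1/2}\lesssim\nu\ell^2.\tag{9}$$

**Step 2: Comparing Gram matrices.** Now assume lumpability, so $G=M^\top M$ has rank at most $k$. Let the columns of $E$ be an orthonormal basis for the column space of $M$. The row variance bound gives $\mathbb E\|E^\top Z_i\|_F^2\le k\nu$. For every unit vector $f$,

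$$|f^\top(\hat G-G)f|\le\tfrac12\|Mf\|^2+\tfrac12\|E^\top(Z_1+Z_2)\|_F^2+\|Z_1^\top Z_2\|.$$

By (9), with probability at least $0.99$,

$$\tfrac12G-\tau\,\mathrm{Id}\preceq\hat G\preceq\tfrac32G+\tau\,\mathrm{Id}.$$

All discarded eigenvalues of $\hat G$ then lie in $[-\tau,\tau]$. The same comparison thus holds for $\tilde G$ with $2\tau$ in place of $\tau$. Compress it by any orthogonal projector $Q'$, and take traces over the ranges of $Q'\tilde GQ'$ and $Q'GQ'$. Both ranges have dimension at most $k$, so

$$\operatorname{tr}(Q'\tilde G)\le\tfrac32\operatorname{tr}(Q'G)+2k\tau,\qquad\operatorname{tr}(Q'G)\le2\operatorname{tr}(Q'\tilde G)+4k\tau.\tag{10}$$

If $m\le n$, then $Q\tilde G=0$, and hence $R\le4k\tau$.

**Step 3: The case $n<m$.** Let $\Pi^*$ be the true partition, with masses $\pi_i$ and outcome distributions $r_i$. Replacing $w$ by $\tilde w$ in $p(x,y)=w_xp_x(y)$ produces a normalized matrix annihilated by $Q_{\Pi^*}$. On (3), it follows that

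$$\operatorname{tr}(Q_{\Pi^*}G)\le t_1\sum_x(w_x-\tilde w_x)^2\sum_{y:q_y>0}\frac{p_x(y)^2}{q_y}.$$

The unconditional expectation of the right side is

$$\frac{t_1}N\sum_i\sum_{y:q_y>0}\frac{\pi_ir_i(y)^2}{q_y}\le\frac{kt_1}N\le k\nu,$$

because $\pi_ir_i(y)\le q_y$. So it is at most $k\tau$ except with probability $0.01$. The minimizing property of $Q$ and (10) now give $R\le11k\tau$. ∎

#### Proof of Lemma 3

We have

$$\hat R-R=\langle MQ,Z_3\rangle+\langle MQ,Z_4\rangle+\langle Z_3Q,Z_4\rangle.$$

The three terms are centered and uncorrelated. Each of the first two has variance at most $\nu R$. Indexing entries in the orientation of $M$, the last has variance

$$\sum_{r,j,j'}\sigma_{rj}^2\sigma_{rj'}^2Q_{jj'}^2\le\sum_{r,j}\sigma_{rj}^4\le\nu^2\|M\|_F^2\le\nu^2(k+R).$$

The first inequality uses $2ab\le a^2+b^2$ and $\sum_{j'}Q_{jj'}^2\le1$. The second uses $\sigma_{rj}^2\le\nu M_{rj}$. The third uses $\|M\|\le1$ and $\operatorname{rank}(\mathrm{Id}-Q)\le k$. By Chebyshev's inequality, with probability at least $0.99$,

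$$|\hat R-R|\le10\sqrt{3\nu R+k\nu^2}\le R/2+k\tau.\qquad∎$$

#### Proof of Theorem 1

If $p$ is $k$-lumpable, Lemmas 2 and 3 give $\hat R\le17.5k\tau$. Any features of the outcome have at most $k$ distinct conditional mean vectors, so Theorem 3 gives acceptance.

Suppose $d_k(p)\ge\varepsilon$ and the algorithm does not reject in step 4. On (3) and the event of Lemma 3, we have $R\le38k\tau$. Undo the normalization and any transposition of $M(\mathrm{Id}-Q)$, and call the result $g$. By Cauchy–Schwarz,

$$\|p-g\|_1^2\le\frac{25nm}{t_1t_2}R\lesssim\frac{nm\ell^2}{N\sqrt{t_1t_2}}\le\frac{\varepsilon^2I^*\ell^2}N.$$

For the last inequality, either $(t_1,t_2)=(n,m)$ and we use $I^*\ge\sqrt{nm}/\varepsilon^2$, or the larger $t_i$ equals $I^*$ and we use the corresponding $\varepsilon^{-4/3}$ term of $I^*$. A sufficiently large constant in $N$ therefore ensures

$$\|p-g\|_1\le\delta=\varepsilon/(32k).$$

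**The case $n<m$.** Here $g(x,y)=\tilde w_xv_{\Pi(x)}(y)$ for some vectors $v_i$. Taking positive parts cannot increase the error. Each row of $g_+$ has the form $\alpha_xr_{\Pi(x)}$, with $r_i$ a probability vector. Since $|\alpha_x-w_x|$ is at most that row's error, $d_k(p)\le2\delta<\varepsilon$. This is a contradiction.

**The case $m\le n$.** Put $v_x=g(x,\cdot)/w_x\in\mathcal U$ and $\rho_x=\|p_x-v_x\|_1$, so that $\sum_xw_x\rho_x\le\delta$. Suppose some centers satisfy $\sum_xw_x\Delta_x<\delta$ for the feature means in step 6. If $x,x'$ have the same nearest center, (4) gives

$$\|p_x-p_{x'}\|_1\le e_x+e_{x'},\qquad e_x=(2k+1)\rho_x+8k\Delta_x.$$

In each group, use the distribution of a state minimizing $e_x$ as its center. Then

$$d_k(p)\le2\sum_xw_xe_x\le22k\delta<\varepsilon,$$

again a contradiction. Hence Theorem 3 gives rejection. Under either hypothesis, the total error probability is below $1/3$.

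**Running time.** Write $\tilde G=\Phi\Phi^\top$ with $k$ columns. Step 3 minimizes $\sum_x\|\Phi_x-(\tilde w_x/\sqrt{\hat w_x})z_{\Pi(x)}\|^2$. This is weighted $k$-means in fixed dimension, which can be solved by enumerating Voronoi partitions (Inaba et al., 1994). In Algorithm 1, polynomially many hyperplanes divide the $k^2$-dimensional center space into cells on which $T$ is constant and $W$ is quadratic. Its acceptance condition can therefore be decided in polynomial time. ∎

#### Proof of Theorem 2

**Step 1: Indistinguishability.** For product Poisson laws with intensity vectors $\alpha,\alpha',\beta$, direct summation gives

$$\sum_z\frac{P_\alpha(z)P_{\alpha'}(z)}{P_\beta(z)}=\exp\Big(\sum_j\frac{(\alpha_j-\beta_j)(\alpha_j'-\beta_j)}{\beta_j}\Big).$$

Take $\beta$ to be the decoy intensities, and let $\alpha,\alpha'$ correspond to $\xi,\xi'$. With $s=\lambda^2/\Lambda$, the exponent is

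$$(\lambda-\Lambda)^2/\Lambda+s\langle\xi,\xi'\rangle/D.$$

Its first term is at most one in both settings. The null law of a unit dominates $hP_\beta$. Therefore the $\chi^2$ divergence $\chi$ of its alternative law from its null law satisfies

$$\chi\le\frac eh\Psi,\qquad\Psi=\iint e^{s\langle\xi,\xi'\rangle/D}\,d(\mu_1-\mu_0)(\xi)\,d(\mu_1-\mu_0)(\xi').$$

For the moment priors and sign priors, respectively,

$$\Psi\le4\sum_{j\ge2k}\frac{(s\zeta^2)^j}{j!}\lesssim(s\zeta^2)^{2k},\qquad\Psi=\cosh(s\zeta^2/D)^D-1\lesssim\frac{s^2\zeta^4}D,$$

whenever the final expression in each bound is at most one.

When units are states, take $U=n$, with $D=1$ for moment priors and $D=\lfloor m/2\rfloor$ for sign priors. When units are pairs of outcomes, take $U=\lfloor m/2\rfloor$ and $D=n$; the index $j$ then names the state. Unused outcomes have probability zero. We obtain:

| Priors | Units | Setting | Order of the bound on $U\chi$ | Uniform $w$ |
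|---|---|---|---|---|
| Moment | States | Balanced | $n(N\zeta^2/n)^{2k}$ | Yes |
| Moment | States | Masked | $n(N/n)^{4k-1}\zeta^{4k}$ | No |
| Sign | States | Balanced | $N^2\zeta^4/(nm)$ | Yes |
| Sign | States | Masked | $N^3\zeta^4/(n^2m)$ | No |
| Sign | Outcome pairs | Masked | $N^3\zeta^4/(nm^2)$ | Yes |

The full count laws have divergence $(1+\chi)^U-1$. If the tabulated quantity is a sufficiently small constant, their total variation distance is at most $0.05$.

**Step 2: Distance from lumpability.** Under hypothesis 0, every instance is $k$-lumpable. Under either hypothesis, the total intensity $\Sigma$ is at least $N$ and has mean at most $2N$. Thus $\Sigma\le200N$ with probability at least $0.99$, in which case every state has weight at least $1/(200n)$.

For the sign priors, assume for now that $m$ exceeds a large constant. Divide the states into $\lfloor n/(k+1)\rfloor$ disjoint tuples of size $k+1$. Call a tuple *separated* if its outcome distributions have pairwise distance at least $c\zeta$.

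When units are states, under hypothesis 1 each tuple is separated independently with probability at least $c$. It suffices that it contain no decoy and that its parameters be the $k+1$ distinct moment atoms, or sign vectors differing pairwise in at least a quarter of their coordinates.

When units are outcome pairs, with probability at least $0.99$ at least $U/4$ units are not decoys. Condition on such a decoy pattern with $\Sigma\le200N$. Two states whose signs differ in $H$ units have distance $2\lambda\zeta H/\Sigma$. With constant probability, all pairs in a tuple have $H\ge U/16$. The tuples are conditionally independent, so the same conclusion holds.

For $n\ge C$, there are consequently at least $cn$ separated tuples, except with probability $0.01$. For any $k$ centers, two states in each tuple share a nearest center. Each separated tuple thus contributes at least $c\zeta/n$ to the clustering cost. We conclude that $d_k(p)\ge c\zeta$ with probability at least $0.97$. Choose $\zeta=C\varepsilon$ so that this bound is at least $\varepsilon$.

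**Step 3: Conclusion.** Given the intensities, the counts describe a Poisson number of independent samples from $p$. For large $N$, there are at least $N/2$ samples with probability at least $0.99$. A tester using at most $N/2$ samples would contradict Step 1.

Solving the five tabulated conditions for $N$ gives the five terms of $I+J(\varepsilon)$. Each is at least $n^{1/3}$, so $N$ is large when $n\ge C$. The rows with uniform $w$ give $I^\circ+J^\circ(\varepsilon)$.

Two restrictions remain. A masked construction needs $N\le U/2$. If a sufficiently small multiple of its term violates this condition, the balanced term for the same priors is larger, so the masked term can be omitted. Finally, if $m$ is bounded by a constant, then $I^\circ\lesssim J^\circ(\varepsilon)$, and $I\lesssim J(\varepsilon)$ by (1). The sign priors are then unnecessary. ∎

#### Proof of Theorem 4

Keep each record with probability $\eta(a)/(\kappa\pi(a\mid s))$. The overall retention probability is $1/\kappa$, and retained records have law $w_s\eta(a)P(o\mid s,a)$.

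Test $k$-lumpability of $s$ with outcome $(a,o)$. Also test $l$-lumpability of $a$ with outcome $(s,o)$ and known weights $\eta$. Use distance $\varepsilon/4$, amplify each test by a constant number of repetitions, and accept if both accept. A block model satisfies both null hypotheses.

Conversely, suppose both distances are below $\varepsilon/4$. Let $\mathcal E_S$ and $\mathcal E_A$ average over the groups of the corresponding partitions. Replacing centers by group averages at most doubles the cost, so both $\|P-\mathcal E_SP\|$ and $\|P-\mathcal E_AP\|$ are below $\varepsilon/2$. Under the product measure $w\otimes\eta$, these operators are commuting contractions. Hence $\mathcal E_S\mathcal E_AP$ is a block model, and

$$\|P-\mathcal E_S\mathcal E_AP\|\le\|P-\mathcal E_SP\|+\|\mathcal E_S(P-\mathcal E_AP)\|<\varepsilon.$$

This proves the general bound. The upper bound for binary outcomes follows from Theorem 1 and $A\le S$.

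For the lower bound, use the first four rows of the table. With moment priors, append an independent uniform action. With sign priors, interpret the pair index as the action and the sign as the outcome; the action is exactly uniform at every state. The null instances are $(k,1)$-block models. The distance of any instance from the $(k,l)$-block models is at least its distance from state lumpability. As before, the moment priors alone suffice when $A$ is bounded. ∎
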